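\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Safe Manipulation of $k$-Coalitional Games at Distance 1:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer divides agents into $k$ coalitions according to the friendships they report, and one agent may invent or hide friendships. Waxman, Hazon and Kraus state that if this agent sees only his own connections, then safe manipulation is impossible in 22 of 24 settings. Their argument enumerates networks for $k=2$. We show that the statement is false in six of these settings, and give a short proof for the other sixteen. The proof covers every $k\ge2$ and every number of agents. It uses a threshold argument, three forests, and one network that grows an edge at a time. In each of the eight exceptional settings we exhibit a safe manipulation whenever there are at least $3k$ agents, so the corrected list is exact.
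\end{abstract}

\section{Introduction}
A teacher who forms groups by asking students to name their friends depends on honest answers. Waxman, Hazon and Kraus~\cite{whk} asked when a single agent can profit from a dishonest one. They considered three objectives for the organizer: Max-Util, Max-Egal and At-least-1. The network is directed or undirected, the manipulator adds or removes edges, and he tries to raise either his worst outcome (LB) or his best outcome (UB). This makes 24 settings.

Their broadest theorem \cite[Theorem~5]{whk} concerns a manipulator who sees only the edges incident to him, a level of information called \emph{distance 1}. It asserts that in all but two settings he has no report that sometimes helps and never hurts. Its proof distinguishes cases according to the setting and the number of neighbours of the manipulator, and relies on drawn networks for $k=2$ that must be adapted to other sizes.

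The theorem cannot be proved as printed, because six of its 22 claims are false (Proposition~\ref{prop:exceptions}). We prove all sixteen remaining claims, for every $k\ge2$ (Theorem~\ref{thm:main}). Table~\ref{tbl} shows the outcome. Along the way we also prove the other four theorems in the body of~\cite{whk}, which concern full information. We do not revisit the examples given there of manipulation at distance~2 or with full information.

The main simplification concerns hiding edges under Max-Util. Choose a hidden friend $x$, and make him at least as well connected as the manipulator. The organizer then has only two options worth comparing: put the manipulator with $x$, or leave him alone. We add edges until the second option overtakes the first. At the tie, the lie lowers his worst outcome. One edge later it lowers his best outcome, apart from one case in which that outcome could never have improved. Thus one construction handles both bounds, both kinds of network and every $k\ge 2$.

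\begin{table}[t]
\centering
\begin{tabular}{@{}lcccccccc@{}}\toprule
&\multicolumn{4}{c}{Directed}&\multicolumn{4}{c}{Undirected}\\
\cmidrule(lr){2-5}\cmidrule(l){6-9}
&\multicolumn{2}{c}{Add}&\multicolumn{2}{c}{Remove}&\multicolumn{2}{c}{Add}&\multicolumn{2}{c}{Remove}\\
&LB&UB&LB&UB&LB&UB&LB&UB\\\midrule
\textbf{Max-Util}&M$^*$&M$^*$&L\ref{lem:remove}&L\ref{lem:remove}&L\ref{lem:add}&M$^*$&L\ref{lem:remove}&L\ref{lem:remove}\\
\textbf{Max-Egal}&T\ref{thm:full}&T\ref{thm:full}&M$^*$&M&L\ref{lem:stars}&L\ref{lem:stars}&L\ref{lem:stars}&M$^*$\\
\textbf{At-least-1}&T\ref{thm:full}&T\ref{thm:full}&M$^*$&T\ref{thm:full}&L\ref{lem:stars}&M&L\ref{lem:stars}&T\ref{thm:full}\\\bottomrule
\end{tabular}
\caption{Distance 1, for each $k\ge2$. An entry T or L names the theorem or lemma that excludes a 1-safe improvement. An entry M means that one exists for every $n\ge3k$. A star marks a setting claimed to be resistant in \cite[Theorem~5]{whk}.}
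\label{tbl}
\end{table}

\section{Related Work}
The model and the resistance statements are due to Waxman et al.~\cite{whk}. Our numbering and corrections refer to their arXiv version of May 2021, including the appendix in its source file. Section~\ref{sec:full} condenses their own arguments. Lemma~\ref{lem:stars} uses two ideas from their appendix: the manipulator may end up paired with a fake friend, and a hidden friend may have no other friend.

Barr et al.~\cite{barr} studied the complexity of manipulation in the same model, assuming full information. Like them, we replace a directed network by a weighted undirected one when dealing with Max-Util. We know of no proof of the distance-1 claims other than the one in~\cite{whk}, and of no earlier correction.

Reports that sometimes help and never hurt were studied in voting by Conitzer, Walsh and Xia~\cite{cwx}, and in cake cutting by Bu, Song and Tao~\cite{bst}. Hartman, Segal-Halevi and Tao~\cite{hst} measure how many other reports an agent must know in order to find one. Our proofs do not invoke any result from the works cited here.

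\section{Definitions}
A network $G$ is a directed or undirected graph, without loops, on $n$ agents. The friends of an agent are his out-neighbours (his neighbours, if $G$ is undirected). A \emph{partition} always has exactly $k$ non-empty coalitions, where $2\le k\le n$. An agent's utility is the number of his friends in his coalition. The set $O(G)$ of \emph{solutions} consists of the partitions that maximize the sum of the utilities (Max-Util), maximize the smallest utility (Max-Egal), or give everyone utility at least $1$ (At-least-1).

Let $m$ be the manipulator, $V$ the set of the other agents, and $F\subseteq V$ his friends. He reports a set $R\subseteq V$. A manipulator $m^+$ has $R\supsetneq F$, and a manipulator $m^-$ has $R\subsetneq F$. The organizer sees the network $G'$ in which the edges from $m$ to $F$ are replaced by edges from $m$ to $R$. In a directed network the edges into $m$ are unchanged.

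Write $u(P)$ for the \emph{true} utility of $m$ in a partition $P$. Let $L$ and $U$ be the minimum and maximum of $u$ over $O(G)$, and let $L'$ and $U'$ be its minimum and maximum over $O(G')$. As in~\cite{whk}, both bounds are $0$ if there is no solution. Throughout,
\[
s=n-k.
\]
An agent has at most $s$ coalition partners, with equality exactly when all other coalitions are singletons. Over all partitions, the minimum of $u$ is $0$ and the maximum is $\min(|F|,s)$.

\begin{definition}
A report is an \emph{LB-improvement} if $L'>L$, and a \emph{UB-improvement} if $U'>U$. An objective is \emph{LB-proof} or \emph{UB-proof} if the respective improvement never occurs, and \emph{strategyproof} if neither does. It is \emph{weak-proof} if the two never occur together.
\end{definition}

\paragraph{Thresholds.} The solutions of Max-Egal and of At-least-1 are the partitions that give everyone at least $t$ friends. Here $t$ is the optimal smallest utility for Max-Egal, and $t=1$ for At-least-1. We write $t'$ for the threshold in $G'$.

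\paragraph{Weights.} For Max-Util, the \emph{weight} of a pair of agents is the number of edges between them. It may be any integer from $0$ to $c$, where $c=1$ for undirected networks and $c=2$ for directed ones. The \emph{value} of a partition is the total weight of the pairs inside its coalitions. The solutions are the partitions of maximum value.

\section{Full Information}
\label{sec:full}
The following statement comprises Theorems 1--4 of~\cite{whk}.

\begin{theorem}
\label{thm:full}
\begin{enumerate}
\item[(a)] Over undirected networks, Max-Egal is weak-proof against $m^+$.
\item[(b)] Over directed networks, Max-Egal and At-least-1 are strategyproof against $m^+$.
\item[(c)] Over both kinds of network, At-least-1 is UB-proof against $m^-$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (c) holds because $O(G')\subseteq O(G)$. For $m^+$ we have $t'\ge t$, and we make two observations.
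\begin{enumerate}
\item[(i)] If $t'=t$ and $O(G)\ne\emptyset$, then $L'\le L$, since $O(G)\subseteq O(G')$.
\item[(ii)] If every $Q\in O(G')$ gives each agent of $V$ at least $t$ true friends, then $U'\le U$, since either $Q\in O(G)$ or $u(Q)\le t-1\le U$.
\end{enumerate}
In (a), each agent of $V$ has at most one fake friend. So (i) applies if $t'=t$, and (ii) applies if $t'>t$.

In (b), the agents of $V$ have no fake friends, so (ii) gives $U'\le U$. This also gives $L'=0$ if $O(G)=\emptyset$. By (i), only Max-Egal with $t'>t$ remains. Every $Q\in O(G')$ then gives each agent of $V$ more than $t$ friends, so the optimality of $t$ forces $u(Q)\le t\le L$.
\end{proof}

\section{Limited Information}
At distance 1 the manipulator knows the agents, $k$, the objective, and all edges into and out of himself. The network $H$ induced on $V$ is arbitrary.

\begin{definition}
Fix the edges incident to $m$. A report is a \emph{1-safe LB-improvement} if $L'\ge L$ for every $H$, and $L'>L$ for some $H$. An objective is \emph{1-safe LB-proof} if no choice of incident edges admits such a report. The UB notions are obtained by replacing $L,L'$ with $U,U'$.
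\end{definition}

\subsection{The Exceptions}
This subsection shows that Theorem~\ref{thm:main} cannot be extended. It is not used in the proof of that theorem. Part (d) and the directed half of part (b) below are the two exceptions of \cite[Proposition~2]{whk}.

\begin{proposition}
\label{prop:exceptions}
For every $k\ge2$ and $n\ge3k$, a 1-safe improvement exists in each of the following eight settings:
\begin{enumerate}
\item[(a)] Max-Util and $m^+$: UB over both kinds of network, and LB over directed networks;
\item[(b)] Max-Egal and $m^-$: UB over both kinds of network;
\item[(c)] Max-Egal or At-least-1, and $m^-$: LB over directed networks;
\item[(d)] At-least-1 and $m^+$: UB over undirected networks.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let the only connection of $m$ be a mutual friendship with $a$, and let $R=\{a,b\}$. Let $p\le p'$ be the best values, in $G$ and $G'$, of partitions that put $m$ with $a$. Let $q$ be the best value with $m$ alone, which is the same in both networks. If $m$ is neither alone nor with $a$, moving him to $a$ gains $c$, and loses nothing in $G$ and at most $1$ in $G'$. Hence
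\[
U=1\iff p\ge q,\qquad U'=1\iff p'\ge q,\qquad L=1\iff p>q,
\]
and for $c=2$ also $L'=1\iff p'>q$. This proves safety.

For a gain, let $H$ be a weighted cycle on $s+1$ agents, including $a$, $b$ and a third agent $y$, together with $k-2$ isolated agents. Place the two smallest weights of the cycle at $y$, and let $\lambda$ be their sum. Then $q$ is the weight of the cycle. A partition that puts $m$ with $a$ must split the cycle, and splitting off $y$ is cheapest. So $p=q+c-\lambda$ and $p'\ge p+1$. Taking $\lambda=c+1$ gives $U'>U$. For $c=2$, taking $\lambda=2$ gives $L'>L$.

(b) Report $R=\emptyset$. Every partition becomes a solution, so $U'=\min(|F|,s)\ge U$. If $G$ is complete, its solutions have no singletons, and $U<s=U'$.

(c) Let $F=V$, let nobody name $m$, and hide two agents $x,y$. To prove safety we may assume $L\ge1$, so that $t\ge1$ and $G$ has a solution. Each coalition of this solution meets $V$, and therefore contains at least $t+1$ agents of $V$. Place $m$ in a coalition that does not contain $x$. This hurts nobody else and gives him at least $t$ reported friends. Thus $t'=t$ and $\emptyset\ne O(G')\subseteq O(G)$, so $L'\ge L$.

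For a gain, let $H$ consist of $k$ disjoint directed cycles: one on $\{x,y\}$, and the others of length at least $3$. In a solution of $G$ the cycles form the coalitions and $m$ joins any one of them. In $G'$ he cannot join $\{x,y\}$. So $L=2$ and $L'\ge3$.

(d) Safety follows from $O(G)\subseteq O(G')$. Take $F=\{a\}$ and $R=\{a,b\}$. Isolate $a$ and $b$ in $H$, and let the rest of $V$ be a clique. Then $G$ has no solution, while $G'$ has one containing $\{m,a,b\}$. So $U=0$ and $U'=1$.
\end{proof}

\subsection{Resistance}
\begin{theorem}
\label{thm:main}
For all $n\ge k\ge2$, no 1-safe LB- or UB-improvement exists outside the eight settings of Proposition~\ref{prop:exceptions}.
\end{theorem}

Theorem~\ref{thm:full} settles six of the sixteen settings, and the next three lemmas settle the other ten (see Table~\ref{tbl}). In each proof we fix the edges incident to $m$ and his report. We assume $F\ne\emptyset$ and $s\ge1$, since otherwise $u$ is always $0$.

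\begin{lemma}
\label{lem:remove}
Over both kinds of network, Max-Util is 1-safe LB-proof and 1-safe UB-proof against $m^-$.
\end{lemma}
\begin{proof}
Hiding edges raises the value of no partition, and preserves the value of every partition with $u=0$. So a bound that equals $0$ stays $0$. This settles $s=1$, where $u\le1$. Assume $s\ge2$.

\emph{The networks.} Fix $x\in F\setminus R$, and let $w(v)$ be the weight of $mv$ in $G'$. Note that $w(x)<c$. Choose distinct $y,z\in V\setminus\{x\}$ at which $w$ is, respectively, largest and smallest on that set, and put $\mu=w(y)$. Choose $S\subseteq V\setminus\{x\}$ of size $s$ containing $y$ and $z$, and put $K=(S\cup\{x\})\setminus\{z\}$.

In $H_0$, the pairs inside $K$ have weight $c$, the pairs $xv$ with $v\in V\setminus K$ have weight $\mu$, and all others have weight $0$. Obtain $H_1,H_2,\dots$ by raising the weights between $z$ and $K$ to $c$, one unit at a time, filling $zx$ first. Let $P^*$ consist of $S\cup\{x\}$ and $k-1$ singletons, one of which is $\{m\}$.

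\emph{Claim.} For $H=H_i$, no partition $Q$ that separates $m$ from $x$ has a larger value in $G'$ than $P^*$. If $i\ge1$ and $w(z)<c$, equality holds only for $Q=P^*$.

Indeed, all pairs of positive weight that avoid $m$ and $x$ lie in $S$, so $P^*$ collects them all. It remains to count the contributions of the agents who share a coalition with $m$ or $x$. There are at most $s$ of them, because $Q$ has $k-2$ other coalitions. Each such agent $v$ contributes at most the weight of $xv$, because that weight is at least $\mu\ge w(v)$. The partition $P^*$ collects the $s$ largest of these weights, which proves the inequality.

Suppose now that equality holds, $i\ge1$ and $w(z)<c$. If $\mu<c$, a contribution exceeds $\mu$ exactly when it comes from an agent of $S$ placed with $x$, so all of $S$ is with $x$. If $\mu=c$, the first step made $S$ connected, so $S$ lies in one coalition. There must also be $s$ contributions of $c$ each, so $z$ is not with $m$ and the $k-2$ other coalitions are singletons. Again $S$ is with $x$. Hence $Q=P^*$, proving the claim.

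\emph{The crossing.} For $H=H_i$, let $\alpha_i$ be the best value in $G'$ of a partition that puts $m$ with $x$, and let $\beta_i$ be the value of $P^*$. We have $\alpha_0\ge\beta_0$, since exchanging $m$ and $z$ in $P^*$ loses $\mu$ and gains at least $w(y)=\mu$. In the last network $\alpha_i<c\binom{s+1}{2}=\beta_i$, since $w(x)<c$ and the number of pairs inside the coalitions $C$ of any partition is
\[
\sum_C\binom{|C|}{2}\le\frac{s+1}{2}\sum_C(|C|-1)=\binom{s+1}{2}.
\]
Each step raises $\beta_i$ by $1$, and $\alpha_i$ by $0$ or $1$. So $\beta_i-\alpha_i$ takes the value $0$ and later the value $1$.

In the true network $G$, every partition with $u=0$ has value at most $\beta_i$, by the claim. Some partition that puts $m$ with $x$ has value at least $\alpha_i+1$, because the hidden edge is now counted. Therefore:
\begin{itemize}
\item When $\beta_i=\alpha_i$, we have $L\ge1$. But $P^*\in O(G')$, so $L'=0$.
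\item When $\beta_i=\alpha_i+1$, we have $U\ge1$. If $w(z)<c$, then $O(G')=\{P^*\}$, so $U'=0$.
\end{itemize}

Finally, if $w(z)=c$, then $F=V$ and $U$ cannot be improved for any $H$. Take a solution of $G$. In each coalition without $m$ retain one agent, choosing $x$ if he is there, and move the rest to $m$. Each moved agent loses a pair of weight at most $c$ with the retained agent, and gains a pair of weight $c$ with $m$. The result is a solution with $u=s$, the largest possible utility.
\end{proof}

\begin{lemma}
\label{lem:add}
Over undirected networks, Max-Util is 1-safe LB-proof against $m^+$.
\end{lemma}
\begin{proof}
Let $j=\min(s-1,|V\setminus R|)$. Form $H$ by joining $j$ agents of $V\setminus R$ to one agent of $R$. Then $G$ and $G'$ are forests. Moreover, $G'$ has $|R|+j>s$ edges, because $|R|\ge2$ and $|V|>s$.

In a forest, a partition keeps at most $s$ edges inside its coalitions, and any set of at most $s$ edges can be kept. A solution of $G$ thus keeps $\min(s,|F|+j)$ edges, which gives $L\ge\min(s-j,|F|)$. To obtain a solution of $G'$, list its edges with the true edges of $m$ last, and keep the first $s$. At least $j+1$ edges precede the true edges of $m$, and the last edge is not kept. Hence $L'\le\min(s-j-1,|F|-1)<L$.
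\end{proof}

\begin{lemma}
\label{lem:stars}
Over undirected networks, Max-Egal and At-least-1 are 1-safe LB-proof against $m^+$ and $m^-$, and Max-Egal is 1-safe UB-proof against $m^+$.
\end{lemma}
\begin{proof}
If $n<2k$, every partition has a singleton, and the solutions do not depend on the network. Assume $n\ge2k$. Call a partition \emph{good} if it gives everyone a friend. We take $H$ to be a forest, so a coalition without $m$ always has a member of utility at most $1$. If good partitions exist, they are therefore exactly the solutions of both objectives. Otherwise Max-Egal accepts every partition, At-least-1 accepts none, and the lower bound is $0$ for both.

Let $x$ be a hidden or a fake friend. Isolate $x$ in $H$, and divide the rest of $V$ into $k-1$ stars, each with a designated centre and at least one leaf. If the edge $mx$ is present, then $\{m,x\}$ and the stars form a good partition. If it is absent, no partition is good. For $m^-$ this gives $L\ge1$ and $L'=0$.

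For $m^+$ and Max-Egal, use the same forest with a friend $a\in F$ as one of the centres. Then $U=\min(|F|,s)$. In a good partition of $G'$, each of the $k-1$ coalitions without $m$ contains an edge of $H$, and hence a centre. So $m$ is separated from $a$ and has fewer than $s$ partners. Thus $U'<U$.

For the lower bound against $m^+$, divide all of $V$ into $k-1$ stars, with $a\in F$ and $x$ as two leaves of the same star. Detaching $a$ and pairing him with $m$ gives a good partition of $G$, so $L\ge1$. Doing this with $x$ instead gives a good partition of $G'$, so $L'=0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}
The six corrections come from three situations that the enumeration in~\cite{whk} misses. A manipulator may have a single friend, he may hide all of his friends, or nobody may name him. In the last situation the organizer can move him between coalitions without harming anyone, so hiding an edge need not risk infeasibility.

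Safety is defined here for each bound separately. Waxman et al.\ write out the LB definition in this form and leave the UB definition to analogy. Their exception for At-least-1 requires this reading, since the proof of Lemma~\ref{lem:stars} shows that the same report can lower the worst outcome. Demanding that neither bound ever fall would not restore their Theorem~5, because the directed report in Proposition~\ref{prop:exceptions}(a) meets that demand. Theorem~\ref{thm:main} holds under either reading.

\section{Conclusions and Future Work}
For every $k\ge2$, exactly sixteen of the 24 settings resist safe manipulation at distance~1 for all numbers of agents. Several of our examples for the other eight use very special neighbourhoods. A natural next step is to characterize the neighbourhoods and reports that make a safe improvement possible in those settings.

\end{document}
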